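# Inferring analytic confining landscapes from one observable: uniqueness in three dimensions, twins in four

Claude

*Autonomous unpublished manuscript*

**Abstract.** An overdamped particle moves in an unknown potential on $\mathbb R^n$, with $n$ unknown, and one scalar function of its position is recorded in equilibrium. We determine what the law of this signal reveals. We assume detailed balance, unit mobility, a real-analytic confining potential and a real-analytic observable, and we discard coordinates that are decoupled from the observable. No genericity is assumed. We prove that the signal always determines $n$, and that all remaining ambiguity comes from pairs of polynomial maps that have the same law along an isotropic Ornstein–Uhlenbeck process. For $n\le3$, the potential and the observable are determined up to a rigid motion. For every $n\ge4$ this is false. We exhibit a landscape with a single connected well, and another whose global minima are separated by an arbitrarily high barrier. Their signals agree in law, both in equilibrium and under driving through the observable. When the observable is a Cartesian coordinate, uniqueness holds for $n\le4$ and fails for $n\ge5$. In that case, if forces grow at most linearly, the mean work of all protocols acting on the coordinate already determines the law of the signal.

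## I. Introduction

Consider the following problem. A molecule diffuses in an energy landscape with several degrees of freedom, of which an experimenter can watch and pull only one. She does not know how many others there are. Given unlimited data, can she recover the whole landscape?

Movilla Miangolarra, Eldesoukey and Georgiou [1] infer landscapes by combining Schrödinger bridges with Maximum Caliber. In their first example, endpoint distributions and the work done along one coordinate are used to estimate a potential acting on a hidden coordinate. Their method selects, among the models that fit the data, the one closest to a prior. It leaves open how much of the hidden landscape can be fixed by measurements on the accessible coordinate, and how much must come from the prior. This is the question studied here.

Work measurements give the free energy profile along the pulled coordinate [2], but this profile averages over the hidden coordinates. Gradient diffusions are identifiable from transient distributions of the full state [3], and a diffusion semigroup determines its manifold when known up to order isomorphism [4]. Both results need more than a scalar signal. For deterministic systems, scalar outputs are treated by realization theory [5] and, generically, by delay embedding [6]. For functions of finite Markov chains, the hidden rates are in general not identifiable [7, 8].

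We settle the question for analytic confining landscapes in detailed balance, including all symmetric and degenerate ones. Once decoupled coordinates are removed, the number of degrees of freedom is always determined. The landscape is determined if that number is at most three. From four onward, even the presence of a high barrier can be undetectable.

Several ingredients are borrowed. The operator that compares two models comes from the Gelfand–Naimark–Segal construction. The focal-point and averaging arguments adapt ideas from the theory of Riemannian foliations and Laplacian algebras [9, 10], and the splitting step is in the spirit of Wilking's work [11]. The counterexample is a dynamical relative of a decomposition of the singular values of the Gaussian unitary ensemble [12, 13]. The main new step is Lemma 2, which separates potential from kinetic energy by transporting the generator along straight lines and counting poles.

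Section II formulates the problem and states the results. Section III classifies indistinguishable systems, Section IV proves uniqueness, and Section V constructs the counterexample.

## II. Landscapes and their signals

### A. Laws on paths

With energy measured in units of $k_BT$, the dynamics are
$$
dX_t=-\nabla U(X_t)\,dt+\sqrt2\,dB_t,\qquad X_0\sim e^{-U}dx. \tag{1}
$$
A *system* is a pair $(U,A)$ of real-analytic functions on $\mathbb R^n$, $n\ge1$, such that $\int e^{-U}=1$ and $U$ is *confining*, meaning that
$$
V:=\tfrac14|\nabla U|^2-\tfrac12\Delta U\longrightarrow+\infty\quad\text{as }|x|\to\infty. \tag{2}
$$
Its *signal* is the stationary process $A(X_t)$.

We use standard facts about $H=-\Delta+V$ [14, 15]. It is essentially self-adjoint on $C_c^\infty$ and has discrete spectrum. Its lowest eigenvalue is simple, and the corresponding eigenfunction is its only positive one. Here that eigenfunction is $\psi=e^{-U/2}$, with $H\psi=0$. In particular, $V$ determines $U$. For bounded Borel functions $\zeta_j$ and times $t_0<\dots<t_k$,
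$$
\mathbb E\prod_{j}\zeta_j(A(X_{t_j}))=\big\langle\psi,\ \zeta_0(A)e^{-(t_1-t_0)H}\zeta_1(A)\cdots e^{-(t_k-t_{k-1})H}\zeta_k(A)\psi\big\rangle. \tag{3}
$$

Two ambiguities are unavoidable. First, call two systems *congruent* if $U_1=U_2\circ R$ and $A_1=A_2\circ R$ for a Euclidean isometry $R$. Their signals then have the same law. Second, suppose that $\mathbb R^n=E\oplus N$ orthogonally, with $N\neq0$ and
$$
U(x+z)=U'(x)+U''(z),\qquad A(x+z)=A(x)\qquad(x\in E,\ z\in N).
$$
Then the coordinates $z$ have no effect on the signal and can be deleted. A system with no such splitting is *reduced*. Its observable is necessarily nonconstant.

### B. A stochastic control perspective

Suppose that $\nabla U$ grows at most linearly and $\nabla A$ is bounded. A *protocol* is a family of smooth functions $\phi_t:\mathbb R\to\mathbb R$ with compactly supported derivatives. It vanishes for $t<0$ and is constant in $t$ between finitely many switching times $t_j$. The driven process starts from $e^{-U}$ and moves in the potential $U+\phi_t(A)$. The mean work is
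$$
\sum_j\mathbb E\,(\phi_{t_j+}-\phi_{t_j-})(A(X_{t_j})).
$$
This is an ensemble average of the kind used as a constraint in [1].

**Proposition.** *Consider two systems with observable $x_1$ and forces of at most linear growth. If their mean works agree for every protocol, their signals have the same law.*

*Proof.* Adding a final switch at time $T$ shows that the mean works determine $\mathbb E\zeta(x_1(T))$ for every protocol and every $\zeta\in C_c^\infty$.

Fix $0<t_1<\dots<t_k<T$, levels $a_1,\dots,a_k$, and a large number $L$. Choose smooth fields $F_j\ge0$ supported in $[a_j,2L]$ whose time-one maps $\theta_j$ send $[a_j+1/L,\infty)$ into $[L,\infty)$. Apply the force $F_j(x_1)/\delta$ during $[t_j,t_j+\delta]$. As $\delta\to0$, the state at time $T$ converges pathwise to that of (1) interrupted by the jumps $x_1\mapsto\theta_j(x_1)$ at the times $t_j$.

Now fix the initial point and the noise, and let $L\to\infty$. If the undriven path has $x_1(t_j)\le a_j$ for all $j$, it is unaffected. Otherwise, for large $L$, it is sent into $\{x_1\ge L\}$ at the first violation. If $|\nabla U|\le C(1+|x|)$, Gronwall's inequality gives $\sup_{t\le T}|X_t|\le2kLe^{CT}+O(1)$. All jumps are to the right, so
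$$
x_1(T)\ge L\,(1-2kCTe^{CT})-O(1).
$$
For small $T$ this tends to infinity, and the path no longer contributes. By bounded convergence, the mean works determine the equilibrium expectation
$$
\mathbb E\Big[\zeta(x_1(T))\prod_j\mathbf 1_{\{x_1(t_j)\le a_j\}}\Big]
$$
for small $T$. By (3), this expectation is analytic in the positive time increments, so it is determined for all of them. ∎

### C. Results, scope and significance

Write $\Gamma(f,g)=\nabla f\cdot\nabla g$. Let $Y$ be the stationary Ornstein–Uhlenbeck process $dY_t=-Y_t\,dt+\sqrt2\,dB_t$.

**Theorem 1 (classification).** *Let $(U_1,A_1)$ and $(U_2,A_2)$ be reduced systems in dimensions $n_1$ and $n_2$, and let $\tau>0$. The following are equivalent.*

*(i) The signals have the same law.*

*(ii) The signals sampled at the times $0,\tau,2\tau,\dots$ have the same law.*

*(iii) $n_1=n_2=:n$, and after a translation of each system there are polynomial maps $\Pi_1,\Pi_2:\mathbb R^n\to\mathbb R^k$, both with first component $|x|^2$, and continuous functions $\bar V,\bar A$ such that*
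$$
V_i=\bar V\circ\Pi_i,\qquad A_i=\bar A\circ\Pi_i,\qquad(\Pi_1(Y_t))_{t\ge0}\overset{\rm law}{=}(\Pi_2(Y_t))_{t\ge0}.
$$

**Theorem 2 (uniqueness).** *Two reduced systems whose signals have the same law are congruent in each of the following cases.*

*(a) $n_1\le3$.*

*(b) $n_1\le4$ and $A_1$ is affine.*

*(c) The functions obtained from $U_1$ and $A_1$ by repeated use of $\Gamma$, together with $U_1$ and $A_1$, have gradients that span $\mathbb R^{n_1}$ at some point.*

**Theorem 3 (twins).** *For every $n\ge4$ and $b>0$ there are two reduced systems on $\mathbb R^n$, with $\nabla U_i$ of linear growth and $\nabla A_i$ bounded, such that:*

*(a) their signals have the same law, in equilibrium and under every protocol;*

*(b) the local minima of $U_1$ form a single two-dimensional sphere;*

*(c) $U_2$ has global minima on both sides of a hyperplane on which $U_2\ge\min U_2+b$.*

*For $n\ge5$ one can take $A_1=A_2=x_1$.*

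Both dimension bounds in Theorem 2 are therefore sharp. Conditions (a)–(c) of that theorem concern only the first system. The competitor is any reduced system, of any dimension and with any observable. By the Proposition, a reduced landscape with forces of linear growth and at most three hidden coordinates is determined, among reduced landscapes with such forces, by mean work along $x_1$.

## III. The classification

Assume (ii). Let $M=M_1\sqcup M_2$, where $M_i=\mathbb R^{n_i}$, and regard $A$, $V$ and $H$ as defined on $M$. We compare the two systems by studying the functions on $M$ that the signal forces to correspond.

### A. Visible functions

In each system, consider the vectors
$$
\zeta_0(A)e^{-\tau H}\zeta_1(A)\cdots e^{-\tau H}\zeta_k(A)\psi_i.
$$
By (3) and self-adjointness, their inner products are the same for $i=1$ and $i=2$. Matching them defines an isometry $W_0$ between their closed spans. These spans reduce $e^{-\tau H}$ and every $\zeta(A)$.

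Extend $W_0$ by zero and set $W=W_0+W_0^*$. This is a bounded self-adjoint operator on $L^2(M)$. It maps each $L^2(M_i)$ into the other, exchanges $\psi_1$ and $\psi_2$, and commutes with $H$ and with every $\zeta(A)$. Let $K$ be its Schwartz kernel on $M_1\times M_2$, and let $Z=\operatorname{supp}K$.

**Lemma 1.** *Let $f$ be continuous on $M$, and let $O\subset M$ be open with null complement. The following are equivalent: $f(x)=f(y)$ on $Z$; $f(x)=f(y)$ on $Z\cap(O\times O)$; $W$ commutes with all bounded Borel functions of $f$.*

*Proof.* The first statement implies the second. The second gives $\mathbf 1_{\{f<a\}}W\mathbf 1_{\{f>a\}}=0$ for every $a$. Hence $W$ commutes with $\mathbf 1_{\{f<a\}}$ whenever $\{f=a\}$ is null, which excludes only countably many $a$. This gives the third statement. Finally, if the third holds and some $a$ lies strictly between $f(x)$ and $f(y)$, then $K$ vanishes near $(x,y)$. ∎

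Call such functions *visible*, and let $\mathcal A$ be the algebra of visible analytic functions. It contains $A$. Since $W\psi_1=\psi_2$, a visible function has the same distribution under $\psi_1^2$ and $\psi_2^2$. In particular, it cannot vanish identically on just one component of $M$.

Let $\mathcal D$ be the algebra of differential operators $P$ with analytic coefficients such that
$$
\langle WPu,v\rangle=\langle Wu,P^{t}v\rangle\qquad(u,v\in C_c^\infty(M)),
$$
where $P^t$ is the formal transpose. For symmetric $P$, this says that $(P_x-P_y)K=0$. The algebra $\mathcal D$ contains $H$, and its multiplication operators are exactly the elements of $\mathcal A$. Since $[[H,f],g]=-2\Gamma(f,g)$, the algebra $\mathcal A$ is closed under $\Gamma$.

For $x,y\in M$, write $x\sim y$ if $f(x)=f(y)$ for all $f\in\mathcal A$. We call the equivalence classes *leaves*.

### B. Transport along straight lines

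**Lemma 2.** *Let $g\in\mathcal A$ and $\Phi_s(x)=x+s\nabla g(x)$, for $s\in\mathbb R$.*

*(a) If $x\sim y$, then $\Phi_sx\sim\Phi_sy$. Thus $f\circ\Phi_s\in\mathcal A$ for all $f\in\mathcal A$.*

*(b) $\Gamma(g,V)\in\mathcal A$.*

*(c) If $\nabla^2g$ is invertible at some point of each $M_i$, then $V\in\mathcal A$.*

*Proof.* Near any point and for small $s$, the method of characteristics gives an analytic solution of
$$
\partial_sg_s+\tfrac12\Gamma(g_s,g_s)=0,\qquad g_0=g,\qquad\text{with}\quad(\nabla g_s)\circ\Phi_s=\nabla g. \tag{4}
$$
The equation determines the Taylor coefficients of $g_s$ in $s$ recursively, and shows that they lie in $\mathcal A$.

Put $J_s=\det(I+s\nabla^2g)$ and $T_su=J_s^{1/2}\,u\circ\Phi_s$. By (4) and Liouville's formula,
$$
\partial_sT_s=T_s\big(\nabla g_s\cdot\nabla+\tfrac12\Delta g_s\big)=-\tfrac12T_s[H,g_s].
$$
Hence $T_s$ and $T_s^{-1}$, as formal power series in $s$, have coefficients in $\mathcal D$.

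(a) Since $T_sfT_s^{-1}=f\circ\Phi_s$, the Taylor coefficients of $f\circ\Phi_s$ lie in $\mathcal A$. If $x\sim y$, the functions $s\mapsto f(\Phi_sx)$ and $s\mapsto f(\Phi_sy)$ are analytic on $\mathbb R$ and have the same Taylor series at $0$. They therefore coincide.

(b) A change of variables gives $T_sHT_s^{-1}=-\Delta_s+V\circ\Phi_s$, where
$$
\Delta_s=(\nabla+\beta_s)\cdot(I+s\nabla^2g)^{-2}(\nabla-\beta_s),\qquad\beta_s=\frac{\nabla J_s}{2J_s}.
$$
Let $k_i$ be the largest rank of $\nabla^2g$ on $M_i$. Let $O$ be the set where these ranks are attained; it is open with null complement. On $O\cap M_i$, the polynomial $s\mapsto J_s$ has degree exactly $k_i$. All its roots are real, because $\nabla^2g$ is symmetric.

At each point, $(I+s\nabla^2g)^{-1}$ stays bounded as $s\to\infty$. Its entries, like those of $\beta_s$, thus have the form $p/J_s$ with $p$ a polynomial in $s$ of degree at most $k_i$. The class of functions $p/J_s^m$ with $\deg_sp\le mk_i$ is closed under products and spatial derivatives. Consequently, $J_s^4\Delta_s$ is a polynomial in $s$ of degree at most $4k_i$.

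For $(x,y)\in M_1\times M_2$, set
$$
Q_s=J_s(x)^4J_s(y)^4,\qquad q_s=V(\Phi_sx)-V(\Phi_sy),\qquad d=4k_1+4k_2.
$$
The coefficients of $T_sHT_s^{-1}$ are symmetric elements of $\mathcal D$. So, as formal series,
$$
Q_sq_s\,K=Q_s(\Delta_{s,x}-\Delta_{s,y})K. \tag{5}
$$
The right side is a polynomial in $s$ of degree at most $d$. Every Taylor coefficient of $Q_sq_s$ of higher order therefore annihilates $K$, and so vanishes on $Z$.

Fix $(x,y)\in Z\cap(O\times O)$. By analyticity, $Q_sq_s$ is a polynomial of degree at most $d$ on the whole real line. The polynomial $Q_s$ has $d$ real roots, counted with multiplicity, and $q_s$ has no real poles. Hence $Q_s$ divides $Q_sq_s$, and $q_s$ is constant. Its derivative at $s=0$ is $\Gamma(g,V)(x)-\Gamma(g,V)(y)$, so Lemma 1 gives (b).

(c) Now $k_i=n_i$, and $(I+s\nabla^2g)^{-1}\to0$ on $O$ as $s\to\infty$. The right side of (5) then has degree less than $d$, and the same argument gives $q_s=0$. Take $s=0$. ∎

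### C. The geometry of the leaves

Call the vectors in $\mathcal H_x=\{\nabla f(x):f\in\mathcal A\}$ *horizontal*. Let $r\ge1$ be the largest dimension of $\mathcal H_x$, and call $x$ *regular* if $\dim\mathcal H_x=r$.

Gram determinants of gradients of elements of $\mathcal A$ belong to $\mathcal A$. Hence the regular set is an open union of leaves, with null complement in both components. By Lemma 1, a continuous function that is constant on each regular leaf is visible.

If $f_1,\dots,f_r\in\mathcal A$ have independent gradients at a point, then near that point every element of $\mathcal A$ is a function of them. A regular leaf is therefore a closed submanifold of codimension $r$, possibly disconnected, with normal spaces $\mathcal H_x$.

**Lemma 3.** *(a) If $x$ and $x+v$ are regular and $v\in\mathcal H_x$, then $v\in\mathcal H_{x+v}$.*

*(b) For $g\in\mathcal A$, the eigenvalues of $\nabla^2g$, with multiplicity, are constant on each connected component of a regular leaf.*

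*Proof.* (a) Write $v=\nabla g(x)$. For small $s$, equation (4) gives $v=\nabla g_s(x+sv)\in\mathcal H_{x+sv}$. So for any $f_1,\dots,f_r\in\mathcal A$, the product $v\wedge\nabla f_1\wedge\dots\wedge\nabla f_r$ vanishes at $x+sv$ for small $s$. By analyticity it vanishes at $s=1$.

(b) Choose $f_1,\dots,f_r$ with independent gradients on the leaf $F$. The Gram determinant $D(s)$ of the gradients of the functions $f_j\circ\Phi_s$ is constant on $F$. It is analytic in $s$, and $D(0)\neq0$.

Suppose $D(s)\ne0$. Then $\Phi_sF$ consists of regular points, and (a) gives
$$
\nabla g=\sum_ja_j\,(\nabla f_j)\circ\Phi_s\quad\text{on }F. \tag{6}
$$
The $a_j$ are constant on $F$, because they are determined by $\partial_s(f_j\circ\Phi_s)$ and $\Gamma(f_i,f_j)\circ\Phi_s$.

Let $(I+s\nabla^2g)e=0$ at a point of $F$. Every $f_j\circ\Phi_s$ has zero derivative along $e$, so $e$ is tangent to $F$. Differentiating (6) along $e$ gives $\nabla^2g\,e=0$, and hence $e=0$.

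Thus the eigenvalues of $\nabla^2g$ on $F$ lie in the countable set $\{0\}\cup\{-1/s:D(s)=0\}$. The ordered eigenvalues are continuous, so they are locally constant. ∎

### D. The potential is visible

**Lemma 4.** *$V\in\mathcal A$.*

*Proof.* The first three steps take place in either component of $M$.

*Step 1: the common null directions are fixed.* Let $N_x=\bigcap_{g\in\mathcal A}\ker\nabla^2g(x)$. Using $g^2$ together with $g$ shows that $N_x\perp\mathcal H_x$. Choose a small ball $\Omega$ of regular points on which $\dim N_x$ is constant and some $f_1,\dots,f_r\in\mathcal A$ have independent gradients.

Let $e,e'$ be smooth sections of $N$ over $\Omega$. Differentiating $\nabla^2g\,e'=0$ in an arbitrary direction and pairing with $e$ gives $\nabla^3g(e,e',\cdot)=0$. Differentiating it along $e$ then gives $\partial_ee'\in N$. So $N$ is integrable, and its integral manifolds are affine. Each $g$ and $\nabla g$ is constant on them. By analyticity, for all real $t$,
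$$
x+te(x)\sim x,\qquad\nabla g(x+te(x))=\nabla g(x).
$$

Differentiate the second identity in $x$. With $G_t=\nabla^2g(x+te(x))$, we get $G_t(I+t\,De)=G_0$. By Lemma 3(b), the spectrum of $G_t$ does not depend on $t$. So $G_t$ and $G_0$ have the same range, and the pseudoinverse $G_t^+$ is bounded in $t$. If $P$ is the orthogonal projection onto that range, then
$$
P(I+t\,De)=G_t^+G_0
$$
is bounded, which forces $P\,De=0$. This holds for every $g$, so $De$ takes values in $N$. Hence $N$ is a fixed subspace on $\Omega$. By analyticity, all elements of $\mathcal A$ are invariant under translation by $N$.

*Step 2: the part of $\nabla V$ tangent to the leaves is a gradient.* At regular points, let $\xi$ be the component of $\nabla V$ orthogonal to $\mathcal H$. Wherever the $\nabla f_j$ are independent,
$$
\xi=\nabla V-\sum_ja_j\nabla f_j, \tag{7}
$$
and the $a_j$ are constant on leaves by Lemma 2(b).

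For $g,h\in\mathcal A$, the Lie bracket $[\nabla g,\nabla h]$ maps $V$ and each $f_j$ into $\mathcal A$. Therefore $\xi\cdot[\nabla g,\nabla h]$ is constant on each regular leaf. By (2), $V$ attains a minimum on the leaf, and $\xi=0$ there. So this constant is zero.

Regard $\xi$ as a one-form. Its differential is $-\sum_jda_j\wedge df_j$, which vanishes if either argument is tangent to a leaf. On the pair $(\nabla g,\nabla h)$ it equals $-\xi\cdot[\nabla g,\nabla h]=0$. Thus $\xi=\nabla m$ on $\Omega$ for some function $m$.

*Step 3: this part vanishes.* Let $x\in\Omega$ and $g\in\mathcal A$. By Lemma 3(a), $m\circ\Phi_s=m$ near $x$ for small $s$. Differentiating,
$$
(I+s\nabla^2g(x))\,\xi(\Phi_sx)=\xi(x). \tag{8}
$$
After multiplication by the Gram determinant of the $\nabla f_j$ at $\Phi_sx$, both sides are analytic in $s\in\mathbb R$, by (7). So (8) holds for all $s$ outside a discrete set.

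Pair (8) with an eigenvector $e$ of $\nabla^2g(x)$ with eigenvalue $\kappa\ne0$, and let $s\to-1/\kappa$. Since $|\xi|\le|\nabla V|$ is locally bounded, we obtain $e\cdot\xi(x)=0$. Hence $\xi\in N$.

On $\Omega$ we now have $\nabla m\in N$ and $\nabla(V-m)\perp N$. The mixed derivatives of $V$ between $N$ and $N^\perp$ vanish there, and hence everywhere. So $V$ is a sum of a function on $N$ and a function on $N^\perp$. The ground state factorizes, and $U$ splits in the same way, while $A$ is invariant along $N$. The system is reduced, so $N=0$ and $\xi=0$ on $\Omega$.

*Step 4: a nondegenerate Hessian.* Minimizing $V(x)-p\cdot x$ over a large ball, for small $p$, shows that the image of $\nabla V$ has interior points. By Sard's theorem and analyticity, $\nabla^2V$ is invertible at some point of $\Omega$. Near that point $V$ is a smooth function of $f_1,\dots,f_r$. Replacing that function by its quadratic Taylor polynomial gives an element of $\mathcal A$ with the same Hessian at the point.

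Do this in both components, obtaining $g_1$ and $g_2$. For all but finitely many $t$, the function $g_1+tg_2$ satisfies the hypothesis of Lemma 2(c). ∎

### E. A common center

The leaves are now compact, by (2). Moreover, every leaf meets both components. Indeed, let $u\ge0$ be a bump function near $x\in M_1$. Then $\langle Wu,\psi_2\rangle=\langle u,\psi_1\rangle>0$. So there are $(x_k,y_k)\in Z$ with $x_k\to x$. Since $V(y_k)=V(x_k)$, a subsequence of $y_k$ converges to a point $y\sim x$. The same argument applies to $x\in M_2$.

**Lemma 5.** *The origins of $M_1$ and $M_2$ can be chosen so that $|x|^2\in\mathcal A$.*

*Proof.* For a regular leaf $F$ and $x\in M_i$, put
$$
\rho_F(x)=\max_{y\in F\cap M_i}|x-y|.
$$
Let $x\sim x'$ be regular, and let $y$ attain the maximum for $x$. Then $x-y$ is normal to $F$ at $y$. By Lemma 3(a), $y-x=\nabla g(x)$ for some $g\in\mathcal A$. By Lemma 2(a), $x'+\nabla g(x')\in F$. Since $|\nabla g(x')|=|\nabla g(x)|$, we get $\rho_F(x')\ge\rho_F(x)$. By symmetry, $\rho_F$ is constant on regular leaves.

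Fix $F$. The function $\rho_F^2$ is strongly convex on $M_i$, so it has a unique minimizer $c_i$. The two minimum values agree, because regular points are dense and their leaves meet both components.

Take regular points $x_k\to c_1$, with leaves $F_k$. The value of $\rho_F$ on $F_k$ tends to the minimum, so $F_k\cap M_i$ shrinks to $c_i$. Hence $\rho_{F_k}(x)\to|x-c_i|$ on $M_i$. This limit is constant on regular leaves, and is therefore visible. ∎

### F. Proof of Theorem 1

Clearly (i) implies (ii). Assume (ii), and choose the origins as in Lemma 5.

By Lemmas 4 and 5, the oscillator $H_0=-\Delta+|x|^2/4$ belongs to $\mathcal D$. It is essentially self-adjoint on $C_c^\infty$, so it commutes with $W$. On $M_i$ its lowest eigenvalue is $n_i/2$, with normalized Gaussian eigenfunction $\gamma_i$. Since
$$
\langle W\gamma_1,\psi_2\rangle=\langle\gamma_1,\psi_1\rangle>0,
$$
the number $n_1/2$ is also an eigenvalue on $M_2$. So $n_1\ge n_2$, and by symmetry $n_1=n_2$.

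It follows that $W\gamma_1=\sigma\gamma_2$ and $W\gamma_2=\sigma\gamma_1$ for some $\sigma\ne0$. Therefore
$$
\langle\gamma_1,G\gamma_1\rangle=\langle\gamma_2,G\gamma_2\rangle\quad\text{for every bounded }G\text{ commuting with }W. \tag{9}
$$

Lemma 2(a) with $g=|x|^2/2$ shows that $x\sim y$ implies $tx\sim ty$ for all real $t$. So the homogeneous Taylor terms of any $f\in\mathcal A$, taken at the two origins, belong to $\mathcal A$. By analyticity along rays, these polynomials separate the leaves. By Hilbert's basis theorem, finitely many of them suffice.

List them, with $|x|^2$ first, as a map $\Pi$ on $M$, and let $\Pi_i$ be its restriction to $M_i$. The functions $V$ and $A$ are constant on the fibers of the proper map $\Pi$, so they are continuous functions of $\Pi$. Finally, apply (9) to products of the operators $e^{-tH_0}$ and bounded functions of $\Pi$. This shows that $\Pi_1(Y)$ and $\Pi_2(Y)$ have the same law, and proves (iii).

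Assume (iii). Let $G_i$ be the operator product in (3) for system $i$, with $t_0=0$. The Feynman–Kac formula gives
$$
\langle e^{-TH}\gamma_i,\,G_i\,e^{-TH}\gamma_i\rangle=\mathbb E\Big[\prod_j\zeta_j(A_i(Y_{T+t_j}))\,\exp\Big(-\!\int_0^{2T+t_k}\!\big(V_i(Y_t)-\tfrac14|Y_t|^2+\tfrac n2\big)dt\Big)\Big].
$$
The right side does not depend on $i$. As $T\to\infty$, the left side tends to $\langle\gamma_i,\psi_i\rangle^2\langle\psi_i,G_i\psi_i\rangle$. Dividing by the same limit with all $\zeta_j=1$ proves (i). ∎

## IV. Uniqueness

We prove Theorem 2, keeping the notation above. It suffices to find an isometry $R:M_1\to M_2$ with $Rx\sim x$ for all $x$. Such a map matches $A$ and $V$, and hence $U$.

### A. Finite leaves

Suppose $r=n$. Take regular points $x_1\sim x_2$ with $x_i\in M_i$. Since $\mathcal A$ is closed under $\Gamma$, the rule $\nabla g(x_1)\mapsto\nabla g(x_2)$ defines a linear isometry $Q$ of $\mathbb R^n$. By Lemma 2(a), the map $R(x_1+v)=x_2+Qv$ has the required property.

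We now show that condition (c) forces $r=n$. We may assume $n\ge2$. Call a smooth function on $M_1$ *basic* if its gradient is horizontal at all regular points. Near such points, it is a function of $r$ elements of $\mathcal A$. So basic functions are closed under $\Gamma$, and also under $\Delta$ by Lemma 3(b). It is therefore enough to show that $U_1$ is basic.

The basic polynomials form an algebra $\mathcal P$. It is graded, because it is closed under $\Gamma(|x|^2,\cdot)$. Let $\mathsf E$ be the orthogonal projection of $L^2(S^{n-1})$ onto the closure of its restrictions. The elements of $\mathcal P$ of bounded degree restrict to a finite-dimensional space invariant under the spherical Laplacian. Hence $\mathsf E$ preserves each space of spherical harmonics, and maps it into restrictions of elements of $\mathcal P$.

Let $\mathsf E$ act on every sphere about the origin. It then commutes with $e^{t\Delta}$. It also commutes with $e^{-tV}$, since on each sphere $V$ is a uniform limit of polynomials in $\Pi_1$. By Trotter's formula, it commutes with $e^{-tH}$.

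Since $1\in\mathcal P$, we have $\mathsf E\psi_1\ne0$. The ground state is simple, so $\mathsf E\psi_1=\psi_1$. On each sphere, the uniformly convergent harmonic expansion of $\psi_1$ thus consists of restrictions of basic polynomials. Leaves lie in spheres, so $\psi_1$ is constant on the components of regular leaves. Hence $U_1$ is basic, which proves case (c).

### B. Low dimensions

In case (a), let $S_i$ be the unit sphere of $M_i$. In case (b), let $\ell\in\mathcal A$ be the linear Taylor term of $A$. Its gradient has the same nonzero length on both components. Let $S_i$ then be the unit sphere of $\{\ell=0\}\subset M_i$.

In both cases $S=S_1\cup S_2$ is a union of leaves and has dimension at most two. By Lemma 2(a), dilations preserve $\sim$ and the regular set. In case (b), so do translations along $\nabla\ell$. It is therefore enough to find an isometry $R:S_1\to S_2$ with $Rx\sim x$.

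If the regular leaves have dimension zero, Section IV A applies. Otherwise, if they have the dimension of $S$, then $S$ is a single leaf and any $R$ works. There remains the case of curves on two-dimensional spheres.

Let $F\subset S$ be a regular leaf. Choose $g\in\mathcal A$ such that $\nu=\nabla g$ is a unit vector tangent to $S$ at one point of $F$. These conditions are expressed through $\Gamma$, so they hold on all of $F$.

Up to sign, the geodesic curvature of $F$ equals $\Delta g$ minus the trace of $\nabla^2g$ on $\mathcal H$. The first term is locally constant on $F$ by Lemma 3(b). The second is constant on $F$, because Lemma 2(a) gives $\nabla^2g(\nabla f,\nabla f)\in\mathcal A$ for $f\in\mathcal A$. So the components of $F$ are circles.

Pick one such circle on each $S_i$. Let $\theta$ be the polar angle about its axis, increasing in the direction of $\nu$. By Lemma 2(a) and dilation, the leaf of $x\cos t+\nu(x)\sin t$ does not depend on $x\in F$. Hence every $f\in\mathcal A$ restricts on $S_i$ to an even $2\pi$-periodic function $f_i(\theta)$, and there is a fixed $\alpha$ with
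$$
f_2(\theta)=f_1(\theta+\alpha)\qquad\text{for all }f\in\mathcal A.
$$

The isometries of $\mathbb R/2\pi\mathbb Z$ preserving every $f_1$ form a proper closed subgroup that contains $\theta\mapsto-\theta$. This group therefore consists of the maps $\theta\mapsto\pm\theta+2\pi j/k$, for some $k\ge1$. Since each $f_2$ is even, the reflection about $\alpha$ belongs to it. So $\alpha\in(\pi/k)\mathbb Z$.

If $\alpha$ is an even multiple of $\pi/k$, then $f_2=f_1$, and we let $R$ match the poles. If it is an odd multiple and $k$ is odd, then $f_2(\theta)=f_1(\pi-\theta)$, and we let $R$ match opposite poles.

Suppose finally that $\alpha$ is an odd multiple of $\pi/k$ and $k$ is even. Put $\vartheta=\theta$ on $S_1$ and $\vartheta=\theta+\alpha$ on $S_2$. Take two equivalent regular points, with angles $\vartheta$ and $\vartheta'$. Following their meridians, which are horizontal, gives
$$
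f_1(\vartheta+t)=f_1(\vartheta'\pm t)\qquad\text{for all }t\text{ and all }f\in\mathcal A,
$$
with one fixed sign. So the two angles lie in the same orbit of the group, and $\cos k\vartheta$ is constant on regular leaves.

Extend this function homogeneously of degree one, and in case (b) constantly along $\nabla\ell$. The extension is visible, so by (9) its two Gaussian means agree. But it equals $\cos k\theta$ on $S_1$ and $-\cos k\theta$ on $S_2$, while
$$
\frac12\int_0^\pi\cos k\theta\,\sin\theta\,d\theta=\frac1{1-k^2}\ne0. \tag{10}
$$
This contradiction completes the proof of Theorem 2. ∎

## V. Example: one well or a high barrier

On a three-dimensional sphere, the weight $\sin\theta$ in (10) becomes $\sin^2\theta$, and the integral vanishes for $k=4$. We use this to prove Theorem 3.

### A. The two landscapes

Write $x=(z,u,w)\in\mathbb R^{n-4}\times\mathbb R\times\mathbb R^3$ and $\rho=|w|$. Define coordinates $(\lambda,\mu)$ and functions $h_i$ by
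$$
\begin{aligned}
\text{system 1:}\quad&(\lambda,\mu)=(u,\rho),&h_1&=\sinh\mu,\\
\text{system 2:}\quad&(\lambda,\mu)=\tfrac1{\sqrt2}(u-\rho,\ u+\rho),&h_2&=\tfrac1{\sqrt2}(\sinh\mu-\sinh\lambda).
\end{aligned}
$$
For a parameter $\kappa\ge2$, set
$$
\chi=\log\cosh\lambda+\log\cosh\mu+\sum_j\log\cosh z_j,\qquad U_i=(\chi-\kappa)^2-2\log\frac{h_i}{\rho}. \tag{11}
$$
We omit the additive normalizing constants. The observable is $A=\chi$, or alternatively $A=z_1$ when $n\ge5$.

In system 1, $h_1/\rho=\sinh\rho/\rho$. In system 2, with $p=u/\sqrt2$ and $q=\rho/\sqrt2$,
$$
\frac{h_2}\rho=\cosh p\,\frac{\sinh q}q,\qquad\cosh\lambda\cosh\mu=\cosh^2p+\sinh^2q. \tag{12}
$$
In both systems, $\chi$ and $\log(h_i/\rho)$ are thus analytic in $x$, with bounded first and second derivatives. At infinity, $\chi$ is comparable to $|x|$ and $|\nabla\chi|$ is bounded below. So $|\nabla U_i|$ is comparable to $|x|$ there, and $\Delta U_i=O(|x|)$. Condition (2) follows.

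The systems are reduced. For $A=\chi$, this holds because $\chi$ is proper. For $A=z_1$, note that
$$
U_i(tx)/t^2\to\|x\|^2\quad\text{as }t\to\infty,\qquad\|x\|:=|\lambda|+|\mu|+\sum_j|z_j|.
$$
A decoupled direction $e$ is orthogonal to the $z_1$-axis. The splitting of $U_i$ then gives $(1+\|e\|)^2=1+\|e\|^2$, so $e=0$.

### B. The signals agree

Fix a protocol and a time $T$. On $\mathbb R^{n-2}$, with coordinates $(z,\lambda,\mu)$, let
$$
\Theta_t=(\chi-\kappa)^2+\phi_t(A),
$$
which is a function of $(z,\chi)$. Let $\Xi$ be the diffusion with generator $\mathcal L_t=\Delta-\nabla\Theta_t\cdot\nabla$ and initial density proportional to $e^{-(\chi-\kappa)^2}$. Its law is invariant under sign changes and exchange of $\lambda$ and $\mu$.

Both functions $h=h_i$ satisfy $\Delta h=h$ and $\nabla\chi\cdot\nabla h=h$. Therefore
$$
\mathcal L_th_i=c_th_i,\qquad c_t=1-\partial_\chi\Theta_t.
$$
The variable $\sup_{t\le T}|\Xi_t|$ has all exponential moments, and $c_t$ grows at most linearly. So $h_i(\Xi_t)\exp(-\int_0^tc_s\,ds)$ is a martingale, and the expectations below converge absolutely.

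In system $i$, the process $(z,\lambda,\mu)$ lives in the half-space $\{h_i>0\}$. Its initial density is proportional to $h_i^2e^{-(\chi-\kappa)^2}$. The radial drift $2/\rho$ of three-dimensional Brownian motion cancels the drift coming from the term $2\log\rho$ in (11). The generator of the process is thus $\mathcal L_t+2\nabla\log h_i\cdot\nabla$. It is the Doob transform by $h_i$ of $\Xi$ killed on $\{h_i=0\}$.

Hence, for a bounded functional $\Psi$ of the path of $(z,\chi)$ on $[0,T]$, the expectation in system $i$ is proportional to
$$
\mathbb E\Big[\Psi\,e^{-\int_0^Tc_t\,dt}\,h_i(\Xi_0)h_i(\Xi_T);\ h_i(\Xi_t)>0\text{ for all }t\le T\Big].
$$
Reflection in the hyperplane $\{h_i=0\}$ preserves $z$, $\chi$ and the dynamics, and changes the sign of $h_i$. Reflecting after the first hit shows that paths which hit the hyperplane contribute zero in total. Paths staying on either side contribute equally. The last expression therefore equals
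$$
\tfrac12\,\mathbb E\Big[\Psi\,e^{-\int_0^Tc_t\,dt}\,h_i(\Xi_0)h_i(\Xi_T)\Big]. \tag{13}
$$

Expand $h_2(\Xi_0)h_2(\Xi_T)$. The cross terms have zero expectation, by the symmetry $\lambda\mapsto-\lambda$. The other two terms have equal expectations, by the symmetry $\lambda\leftrightarrow\mu$. So (13) is the same for $i=1$ and $i=2$. Taking $\Psi=1$ shows that the normalizations also agree. This proves (a).

### C. The wells differ

Put $\omega(\rho)=\log(\sinh\rho/\rho)$, so that $U_1=(\chi-\kappa)^2-2\omega(\rho)$.

At a critical point with $w=0$, either $\chi=\kappa$ or $x=0$. The Hessian in $w$ is then $\big(2(\chi-\kappa)-\tfrac23\big)I$, which is negative definite. Such a point is not a local minimum.

At a critical point with $w\ne0$, we have $(\chi-\kappa)\tanh\rho=\omega'(\rho)>0$. This forces $z=0$, $u=0$ and
$$
\log\cosh\rho-\omega'(\rho)\coth\rho=\kappa.
$$
Every solution has $\rho>2$. In that range, since $\omega''\le\rho^{-2}$, the left side has derivative at least $\tanh\rho-\rho^{-2}\coth\rho>0$. So there is at most one solution. A global minimum exists and $U_1$ is invariant under rotations of $w$. The local minima therefore form exactly one sphere, which proves (b).

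For $U_2$, use (12) and $\sinh q/q\le\cosh q$. On the hyperplane $u=0$ they give
$$
U_2\ge(\chi-\kappa)^2-\chi\ge-\kappa-\tfrac14.
$$
At a point with $z=0$ and $\cosh^2p=\sinh^2q=e^\kappa/2$, we have $\chi=\kappa$ and $q\le\kappa$. There,
$$
U_2\le-2\kappa+2\log(2\kappa).
$$
So on the hyperplane, $U_2$ exceeds its minimum by at least $\kappa-2\log(2\kappa)-\frac14$. This is larger than $b$ when $\kappa$ is large. Since $U_2$ is even in $u$, it has global minima on both sides. This proves (c) and Theorem 3. ∎

## VI. Conclusions

For reduced, analytic, confining systems in detailed balance, one scalar signal determines the number of degrees of freedom. It determines the whole landscape when that number is at most three, or at most four if the observable is a coordinate. In these cases a prior, such as the one in Maximum Caliber, is needed only because data are limited. In higher dimensions it can be indispensable: no protocol acting through the observable distinguishes the landscapes of Section V. Such twins are exceptional, since they must violate condition (c) of Theorem 2 at every point.

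The results concern exact laws and give no rate of recovery from finite data. The proofs use analyticity, confinement and constant mobility, and we make no claim without them. Theorem 1 also leaves an algebraic problem: to list, in dimensions four and higher, all pairs of polynomial maps that have the same law along the Ornstein–Uhlenbeck process.
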